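# The Price of Bid Privacy Against Non-Colluding Workers in Crowd Sensing Auctions Is Subpolynomial but Not Polylogarithmic

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowd sensing platform must hire enough workers for every task, but a worker's own outcome can reveal what the others bid. We study the cost of hiding every bid, both bundle and price, from each single curious worker. We compare the expected payment with $\alpha$ times the optimal single-price payment for demands increased by a margin $B$. Let $n$ bound the number of workers, the number of tasks and the ratio between costs, and fix a privacy budget $\epsilon\le1$. We design a polynomial-time, individually rational, $\epsilon$-marginally differentially private auction with $B,\alpha\le\exp((\log n)^{2/3+o(1)})$. It is exactly truthful for single-minded workers who save nothing by dropping tasks, and it meets all demands with high probability whenever the market has margin $B$. We then prove that every individually rational, marginally private mechanism needs $\max\{B,\alpha\}\ge\exp((\log n)^{1/3-o(1)})$ in the worst case. This holds with identical costs and skills, large demands and unlimited computation. If all other workers may collude, pure differential privacy requires $\max\{B,\alpha\}=\Omega(n^{1/4})$.**

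***Keywords*—marginal differential privacy; incentive mechanism; mobile crowd sensing; set multicover**

## I. Introduction

A mobile crowd sensing (MCS) platform buys observations from people who carry sensors. In a reverse auction, each worker names a bundle of tasks and a price, and the platform hires a team that labels every task reliably. The bundle can disclose where a worker goes, and the price can disclose her circumstances.

Jin, Su, Ding, Nahrstedt and Borisov [1] identified a specific adversary in this setting: a worker who follows the protocol and tries to infer other bids from her own payment. They sought an auction that defeats this adversary and is also truthful, individually rational, efficient and inexpensive.

Their auction samples a price privately and then selects winners greedily. The privacy calculation in [1, Theorem 2] covers the price but not the selection. For example, take two tasks that each need one worker, equal prices and skills, and many workers bidding on each single task. If one further worker bids on both tasks, only she is hired. If she bids on the second task alone, someone else is hired for the first. That person learns her bundle with certainty.

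The underlying question therefore remains: *how much must a platform pay to keep bundles and prices private from each individual worker?* The matching notion is marginal differential privacy [2]. It forbids any worker's chance of being hired from depending sharply on another's bid. Some redundancy is needed for this, so our benchmark is the cheapest single-price team that exceeds each demand by a margin $B$. We write $\alpha$ for the ratio of expected payment to this benchmark and $n$ for the market size. Our contributions, for fixed $\epsilon\le1$, are as follows.

- **A subpolynomial mechanism.** We give a polynomial-time, individually rational, $\epsilon$-marginally private auction with $B,\alpha\le\exp((\log n)^{2/3+o(1)})$, for arbitrary bundles, skills and demands. It is exactly truthful for the single-minded workers of Definition 1 (Theorems 2–5).
- **A superpolylogarithmic lower bound.** Every individually rational, marginally private mechanism has $\max\{B,\alpha\}\ge\exp((\log n)^{1/3-o(1)})$. If $B$ is polylogarithmic, then $\alpha\ge n^{1/(\log\log n)^{2+o(1)}}$. The hard markets have identical costs and skills, and demands larger than the margin (Theorem 6).
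- **A separation from collusion.** Pure privacy against all other workers together forces $\max\{B,\alpha\}=\Omega(n^{1/4})$ (Theorem 1).

These results are asymptotic, and we do not close the gap between the exponents $1/3$ and $2/3$.

## II. Related Work

Private MCS auctions, including [1] and [4]–[6], build on the exponential mechanism [3]. The payment bound in [1, Theorem 6] uses a benchmark without a margin. For $\epsilon\le1$, however, its additive term exceeds the cost of hiring everyone.

Private set cover [7] and constraint-private linear programming [8] protect the elements or constraints to be covered. Here the covering sets themselves are private. Joint differential privacy [9] is the usual notion for allocation among private agents [10]. For packing with $m$ resources, Huang and Zhu [11] use a supply of order $\sqrt m$, up to logarithmic factors. Kannan, Morgenstern, Rogers and Roth [2] named marginal privacy and separated it from joint privacy for barter exchange. Their bounds are polynomial in the number of good types. To our knowledge, neither a subpolynomial guarantee nor a superpolylogarithmic lower bound was known for marginally private covering.

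Lipschitz algorithms for covering [12] and sensitivity lower bounds [13] measure the total change of a solution. Marginal privacy instead bounds the relative change of every coordinate. A small total change can be concentrated on one worker, and a large one can be spread over many.

We borrow several ideas. Our two nested loops follow the distributed dominating set algorithm of Kuhn and Wattenhofer [14]. Our deficit function is in the spirit of inverse sensitivity [15]. Computing an offer from the other bids comes from bid-independent auctions [16]. Theorem 1 is a standard packing argument [17]. Theorem 6 uses the Hadamard transform, as do the reconstruction attacks of [18], and the multiplicativity of fractional covers under products [19].

## III. Preliminaries

### A. System Overview

There are $N$ workers $i\in[N]$ and $K$ binary classification tasks $j\in[K]$. Worker $i$ submits a bid $b_i=(\Gamma_i,\rho_i)$, where $\Gamma_i\subseteq[K]$, $\rho_i\in[c_{\min},c_{\max}]$ and $c_{\min}>0$. A trusted platform chooses a winner set $\mathcal S$ and pays each winner. Losers are paid nothing. A worker observes only her *outcome*: whether she won and what she was paid.

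Everything except the bid profile $\mathbf b$ is public. A market has *size $n$*, for $n\ge4$, if $N$, $K$ and $c_{\max}/c_{\min}$ are at most $n$.

### B. Aggregation Method

Worker $i$ labels task $j$ correctly with probability $\theta_{i,j}$. Put $q_{i,j}=(2\theta_{i,j}-1)^2\in[0,1]$. As in [1], [20], weighted voting over independent labels has error at most $e^{-Q_j/2}$ if

$$\sum_{i\in\mathcal S:\ j\in\Gamma_i}q_{i,j}\ \ge\ Q_j. \tag{1}$$

We call $Q_j>0$ the *demand* of task $j$. Only constraint (1) is used below.

### C. Auction Model

**Definition 1 (Single-Minded Worker).** *Worker $i$ has a true bundle $\Gamma_i^*$ and a cost $c_i^*\in[c_{\min},c_{\max}]$. Performing any subset of $\Gamma_i^*$ costs $c_i^*$, and any other bundle has infinite cost. Her utility is payment minus cost if she wins, and zero otherwise.*

This is the traditional single-minded model. The model of [1] also allows other bundles to be cheaper. We do not claim truthfulness in that generality, and we use Definition 1 only for truthfulness.

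### D. Design Objective

**Definition 2 (Economic Properties).** *A mechanism is universally truthful if bidding $(\Gamma_i^*,c_i^*)$ maximizes worker $i$'s utility for all other bids and all values of the mechanism's coins. It is individually rational if each winner is always paid at least her bidding price.*

**Definition 3 (Privacy [2], [9]).** *A mechanism is $(\epsilon,\delta)$-marginally private if, whenever $\mathbf b$ and $\mathbf b'$ differ only in the bid of worker $i_0$, every worker $i\ne i_0$ and every set $O$ satisfy*

$$\Pr[\mathrm{outcome}_i(\mathbf b)\in O]\le e^\epsilon\Pr[\mathrm{outcome}_i(\mathbf b')\in O]+\delta .$$

*It is jointly private if this holds for the tuple of outcomes of all workers other than $i_0$. We omit $\delta$ when it is zero.*

## IV. Mathematical Formulation

We add a margin $B\ge0$ to the total payment minimization problem of [1]:

$$R_B(\mathbf b)=\min\Big\{p|S|:\ \rho_i\le p\ \ \forall i\in S,\quad \sum_{i\in S:\ j\in\Gamma_i}q_{i,j}\ge Q_j+B\ \ \forall j\Big\}.$$

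The minimum is over $p\in[c_{\min},c_{\max}]$ and $S\subseteq[N]$, and it is infinite if no team qualifies. When all $q_{i,j}=1$ and $B$ is an integer, the team must survive any $B$ dropouts.

**Definition 4 (Guarantee).** *A mechanism has a $(B,\alpha)$-guarantee at size $n$ if the following holds in every market of size $n$, for every $\mathbf b$ with $R_B(\mathbf b)<\infty$. With probability at least $1/2$ all constraints (1) hold, and the expected total payment is at most $\alpha R_B(\mathbf b)$.*

A guarantee remains valid when $B$ or $\alpha$ is increased. We first show that collusion makes the problem polynomially hard. The result also applies to privacy of the entire payment profile [1, Definition 7], because payments identify the winners.

**Theorem 1.** *Let $\epsilon\le1$, let $n$ be large, and let $B\le\sqrt n/4$ be a nonnegative integer. An individually rational, $\epsilon$-jointly private mechanism with a $(B,\alpha)$-guarantee at size $n$ has $\alpha(B+4)^3=\Omega(n)$.*

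*Proof:* Take $K=\lfloor n/(B+1)\rfloor-1$, and let all prices, demands and $q_{i,j}$ equal 1. Each task has $B+1$ specialists who bid on it alone. Another $B+1$ generalists bid on $[K]\setminus U$, where $|U|=B+3$. Then $R_B\le(B+4)^2$.

Let $W$ be the set of tasks with a hired specialist, and put $t=4\alpha(B+4)^2$. By Markov's inequality, the event $\{U\subseteq W,\ |W|\le t\}$ has probability at least $1/4$.

Change the generalists' bundles to $[K]$ one at a time. In the resulting profile, which does not depend on $U$, the event has probability at least $e^{-(B+1)}/4>e^{-(B+3)}$. Its average probability over uniformly random $U$ is at most $(t/K)^{B+3}$. Hence $t>K/e$. ■

## V. Mechanism Design

Fix $\epsilon\in(0,1]$ and an integer $r\ge1$, and set

$$H=\lceil10\ln n\rceil,\qquad \beta=n^{1/r},\qquad M=4r(r+1),\qquad B=4\lceil 9H^{2M+3}/\epsilon\rceil .$$

Our main subroutine is a deterministic greedy process with $M$ stages. Its input is a matrix $a\in[0,1]^{N\times K}$ with rows $a_i$. It maintains a hiring intensity $x_i\ge0$ for each worker.

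The process cannot steer by unmet demand, because a small relative change in many intensities can shift a large demand's coverage by far more than $B$. It measures instead how much the intensities would have to be scaled up. The *deficit* $d_j(x)$ is the least $\lambda\in\{0,4/B,8/B,\dots,1\}$ such that

$$\sum_i a_{i,j}\min\{1,e^\lambda x_i\}+\frac{\lambda B}{4}\ \ge\ Q_j+\frac B2, \tag{2}$$

and it is 1 if there is no such $\lambda$. The *weight* of task $j$ is $y_j(x)=e^{-H(1-d_j(x))}$.

**Algorithm 1: Smooth Greedy** (input $a$)

1. Set $x=0$.
2. For each phase $k=1,\dots,4r$, and within it for each $l=0,\dots,r$, run stage $(k,l)$:
   - Set $\Delta_k=n\beta^{-k}$ and $\pi_l=\beta^l/n$, and record $y^{k,l}=y(x)$.
   - For all $i$ simultaneously, add $\pi_l\min\{1,\langle a_i,y^{k,l}\rangle/\Delta_k\}^H$ to $x_i$.

For a vector $g\in[0,1]^K$ and a price $p$, the run defines

$$X(a;g)=\sum_{k,l}\pi_l\min\{1,\langle g,y^{k,l}\rangle/\Delta_k\}^H,$$

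$$Z_p(a)=p\Big(B+\sum_i\min\{1,x_i\}\Big)+c_{\min}n^3\sum_jy_j(x),$$

where $x$ is the final vector. Thus $x_i=X(a;a_i)$. The score $Z_p$ estimates the payment at price $p$ and penalizes unfinished tasks.

Let $\mathcal P=\{\min\{2^kc_{\min},c_{\max}\}:0\le k\le\lceil\log_2n\rceil\}$, so that $|\mathcal P|\le H$. Let $g_i$ have entries $q_{i,j}\mathbf 1[j\in\Gamma_i]$. Let $a^p$ have row $g_i$ if $\rho_i\le p$ and a zero row otherwise. Let $a^{p,-i}$ be $a^p$ with row $i$ set to zero.

**Algorithm 2: Private Offer Auction** (input $\mathbf b$)

For each worker $i$:

1. For each $p\in\mathcal P$, run Algorithm 1 on $a^{p,-i}$, and then set
$$\psi_{i,p}=3H\cdot\frac{\min_{p'\in\mathcal P}Z_{p'}(a^{p',-i})}{Z_p(a^{p,-i})}\cdot\min\{1,X(a^{p,-i};g_i)\}.$$
2. Draw independent uniform $U_{i,p}\in[0,1]$. Mark $p$ if $U_{i,p}<1-e^{-\psi_{i,p}}$.
3. Let the offer $o_i$ be the highest marked price, or 0 if none is marked.
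4. If $o_i\ge\rho_i$, hire worker $i$ and pay her $o_i$.

## VI. Analysis

For nonnegative numbers, write $u\approx_\eta v$ if $e^{-\eta}v\le u\le e^\eta v$. This relation is preserved by sums, minima and multiplication by nonnegative constants. Put $\eta=(4/B)H^{2M+1}$, so that $\eta\le\epsilon/(9H^2)<0.03$.

**Lemma 1.** *If $a$ and $a'$ differ in one row, then $X(a;g)\approx_\eta X(a';g)$ for every $g$, and $Z_p(a)\approx_\eta Z_p(a')$ for every $p$.*

*Proof:* Let the row be $i_0$, and put $\eta_s=(4/B)H^{2s}$. We show by induction that, after $s$ stages, $x_i\approx_{\eta_s}x_i'$ for all $i\ne i_0$. This holds for $s=0$.

Assume it holds after $s$ stages, and suppose $\lambda$ satisfies (2) in the first run. Consider $\lambda+\eta_s$ in the second run. Every term with $i\ne i_0$ is at least as large as before. The term of $i_0$ loses at most 1, while the linear term gains $\eta_sB/4\ge1$. So the inequality in (2) holds again.

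Since $\eta_s$ is a multiple of $4/B$ and deficits are at most 1, we get $d_j'\le d_j+\eta_s$. By symmetry, $y_j\approx_{H\eta_s}y_j'$. For every fixed $g$, the next summands of $X(a;g)$ and $X(a';g)$ are therefore related by $\approx_{H^2\eta_s}$. Taking $g=a_i$ completes the induction, and summing over the stages proves the claim about $X$.

At the end, the weights are related by $\approx_{H\eta_M}$, and $H\eta_M=\eta$. Row $i_0$ contributes between 0 and 1 to $B+\sum_i\min\{1,x_i\}$. The two values of this sum are thus related by $\approx_{\eta_M+1/B}$, and $\eta_M+1/B\le\eta$. ■

**Theorem 2.** *Algorithm 2 is $\epsilon$-marginally private.*

*Proof:* Change the bid of a worker $i_0\ne i$. Each matrix $a^{p,-i}$ changes in at most one row, and $g_i$ is unchanged. Lemma 1 gives $\psi_{i,p}\approx_{3\eta}\psi'_{i,p}$.

The function $1-e^{-\psi}$ is increasing, concave and zero at zero. The probabilities of marking $p$ are therefore related by $\approx_{3\eta}$. Both values of $\psi$ are at most $3H$, so they differ by at most $9H\eta$. The probabilities of not marking $p$ are therefore related by $\approx_{9H\eta}$.

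There are at most $H$ independent marks, so the probability of any marked set changes by a factor of at most $e^{9H^2\eta}\le e^\epsilon$. The outcome of worker $i$ is determined by this set and her own bid. ■

Different workers use independent coins. A coalition of $t$ workers, or one worker observing $t$ independent rounds, therefore incurs privacy loss at most $t\epsilon$.

**Theorem 3.** *Algorithm 2 is individually rational. It is universally truthful for workers satisfying Definition 1.*

*Proof:* Step 4 gives individual rationality. Now fix the coins and the other bids. The offer $o_i$ does not depend on $\rho_i$. It is nondecreasing in $\Gamma_i$, because $X(a;g)$ is nondecreasing in $g$.

The truthful bid earns $\max\{0,o_i(\Gamma_i^*)-c_i^*\}$. A bid on $\Gamma\subseteq\Gamma_i^*$ earns either 0 or $o_i(\Gamma)-c_i^*$, and neither is larger. A bid on any other bundle earns at most 0. ■

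**Theorem 4.** *Algorithm 2 uses $O(N^2Kr^2\log n\log B)$ arithmetic operations, counting exponentiations as single operations.*

*Proof:* There are $N|\mathcal P|$ runs, each with $M$ stages. The left side of (2) is increasing in $\lambda$. Binary search therefore finds all deficits of a stage in $O(NK\log B)$ operations. ■

We next bound the cost of the greedy process.

**Lemma 2.** *Suppose $\sum_{i\in S}a_{i,j}\ge Q_j+B$ for all $j$. Then Algorithm 1 ends with*

$$\sum_i\min\{1,x_i\}\le40r^2\beta^2|S|\qquad\text{and}\qquad\sum_jy_j(x)\le n^{-3}|S|.$$

*Proof:* Note that $B\le|S|\le n$. At any time, let $F=\{i:x_i\ge1\}$ and $h_i=\langle a_i,y(x)\rangle$. Intensities only increase, so every $y_j$ and $h_i$ only decreases.

Put $\Delta_0=n$. Once $k$ phases are complete, every $i\notin F$ has $h_i\le\Delta_k$. For $k=0$ this holds because $h_i\le K$. For $k\ge1$ it holds because stage $(k,r)$ adds 1 to $x_i$ whenever $h_i\ge\Delta_k$.

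If $d_j(x)>0$, then (2) fails at $\lambda=0$. Hence

$$\frac B2+\sum_{i\notin F}a_{i,j}x_i\ <\ Q_j+B-\sum_{i\in F}a_{i,j}\ \le\sum_{i\in S\setminus F}a_{i,j}.$$

Multiply by $y_j$ and sum over these tasks. The right side sums to at most $\sum_{i\in S\setminus F}h_i\le\Delta_k|S|$. Each remaining task has weight $e^{-H}$, so including those tasks adds at most $2n^2e^{-H}\le n^{-3}\le\Delta_k$ to the left side. Thus, at all times after $k$ phases,

$$\frac B2\sum_jy_j+\sum_{i\notin F}x_ih_i\ \le\ 2\Delta_k|S|. \tag{3}$$

Since $\Delta_{4r}=n^{-3}$ and $B\ge4$, the second claim follows.

For the first claim, consider the growth of $\sum_i\min\{1,x_i\}$ in stage $(k,l)$, with all quantities taken at the start of the stage. If $l=0$, the growth is at most $N/n\le1$. If $l\ge1$, workers in $F$ contribute nothing, and the others fall into two groups.

- Workers with $h_i\le\Delta_k/2$ contribute at most $N2^{-H}\le1$ in total.
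- Every other worker's increment is at most $\beta$ times her previous increment, because $h_i$ has not increased. It is therefore at most $\beta x_i\le2\beta x_ih_i/\Delta_k$. By (3) for $k-1$ phases, these increments sum to at most $4\beta^2|S|$.

Each of the $M\le8r^2$ stages thus adds at most $5\beta^2|S|$. ■

**Theorem 5.** *Suppose $R_B(\mathbf b)<\infty$, where $B=(\log n)^{O(r^2)}/\epsilon$ is the margin of Section V. Then Algorithm 2 satisfies all constraints (1) with probability at least $1-n^{-3}$, and its expected total payment is at most*

$$332\,H^2r^2n^{2/r}\,R_B(\mathbf b).$$

*Proof:* Write $Z_p=Z_p(a^p)$, let $x^p$ be the final vector on input $a^p$, and let $\hat p$ minimize $Z_p$ over $\mathcal P$. Let $(p^*,S)$ attain $R_B$, and choose $p^\circ\in\mathcal P\cap[p^*,2p^*]$. Lemma 2 applies to $a^{p^\circ}$ and gives

$$Z_{\hat p}\le Z_{p^\circ}\le2p^*\big(B+40r^2\beta^2|S|\big)+c_{\min}|S|\le83r^2\beta^2R_B. \tag{4}$$

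The matrices $a^p$ and $a^{p,-i}$ differ in at most one row. Whenever $\rho_i\le p$, Lemma 1 therefore gives

$$\psi_{i,p}\ \approx_{3\eta}\ 3H\,\frac{Z_{\hat p}}{Z_p}\min\{1,x_i^p\}. \tag{5}$$

*Payment.* A winner is paid a marked price that is at least her bid. The expected total payment is thus at most

$$\sum_{p\in\mathcal P}p\sum_{i:\rho_i\le p}\psi_{i,p}\ \le\ 4H\sum_{p\in\mathcal P}\frac{Z_{\hat p}}{Z_p}\,p\sum_i\min\{1,x_i^p\}\ \le\ 4H^2Z_{\hat p}.$$

Together with (4), this is the stated bound.

*Feasibility.* The second claim of Lemma 2 also gives $Z_{\hat p}\le Z_{p^\circ}\le2nc_{\max}+nc_{\min}<n^3c_{\min}$. Every final weight at price $\hat p$ is therefore below 1, and so is every deficit. With $z_i=\min\{1,e\,x_i^{\hat p}\}$, inequality (2) yields

$$\sum_ia^{\hat p}_{i,j}z_i\ge Q_j+B/4\qquad\text{for all } j.$$

If $z_i>0$, then $\rho_i\le\hat p$. By (5) and $3e^{-3\eta}\ge e$, each worker $i$ is hired with probability at least $1-e^{-Hz_i}$, independently of the others. All workers with $z_i\ge1/2$ are hired except with probability $ne^{-H/2}\le n^{-4}$. By concavity, each remaining worker is hired with probability at least $1.9z_i$.

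Fix $j$. Among the remaining workers, let $\mu=\sum_i a^{\hat p}_{i,j}z_i$, and let $Y$ be the sum of $a^{\hat p}_{i,j}$ over those who are hired. Then

$$\mathbb E\,e^{-Y}\le\exp\big(-1.9(1-1/e)\mu\big)\le e^{-\mu},$$

so $\Pr[Y\le\mu-B/4]\le e^{-B/4}\le n^{-10}$. A union bound over the tasks finishes the proof. ■

## VII. Performance Limits

The margin above is superpolylogarithmic when $r$ grows, because each stage can amplify a perturbation. We now show that no mechanism makes both the margin and the ratio polylogarithmic. Notation introduced in this section is independent of Sections V and VI.

**Theorem 6.** *For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. Let $B\le n^{1/7}$ and $L=\lceil2\log_2\max\{B,16\ln n\}\rceil$. Every individually rational, $(\epsilon,1/n)$-marginally private mechanism with a $(B,\alpha)$-guarantee at size $n$ has*

$$\alpha\ \ge\ \frac1{140}\exp\Big(\frac{c\ln n}{L^2\ln^3L}\Big).$$

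*This holds even if all bidding prices and all $q_{i,j}$ equal 1.*

We first build a covering program whose demands encode the Hadamard transform of secret bits. One bit barely affects any demand, yet a cheap solution must invert the transform and expose the bits. Privacy therefore costs a factor slightly above 1. A tensor power amplifies this factor, and we then realize the resulting program as a market.

### A. Base Program

Put $m=2^L$, $\gamma=1/\ln L$ and $\tau=\tanh(\epsilon/2)<1$. Asymptotic notation refers to $L\to\infty$ with $\epsilon$ fixed.

Index the coordinates of $\mathbb R^m$ by $z\in\{0,1\}^L$. For $1\le\ell\le L$, let $G_\ell$ apply the matrix $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to bit $\ell$ of the index. Each $G_\ell$ is orthogonal and has two nonzero entries in every row and column. Moreover $G_L\cdots G_1=W/\sqrt m$, where $W$ has entries $\pm1$.

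For uniformly random $\zeta\in\{\pm1\}^m$, put $u_0=\zeta$ and $u_\ell=G_\ell u_{\ell-1}$. A *wire* $w=(\ell,z)$ lies in layer $\ell\in\{0,\dots,L\}$ and has value $u_w=(u_\ell)_z$. By orthogonality and Hoeffding's inequality,

$$\mathbb E\,u_w^2=1,\qquad\Pr[|u_w|\ge t]\le2e^{-t^2/2}. \tag{6}$$

Put $F_1=\gamma^2G_1$, and $F_\ell=G_\ell$ for $\ell\ge2$. For $w$ in layer $\ell$ and $w'$ in layer $\ell-1$, let $F_{w,w'}$ be the corresponding entry of $F_\ell$.

The program has a variable $x_{w,\sigma}\ge0$ for each wire $w$ and sign $\sigma$. Write $x_{w,\sigma}=\mu_w+\sigma d_w$. The constraints, for both signs $\sigma$, are

$$\mu_w\ge1\qquad\text{(all wires)}, \tag{7}$$

$$\mu_w-\sigma d_w+\sum_{w'}\big(|F_{w,w'}|\mu_{w'}+\sigma F_{w,w'}d_{w'}\big)\ \ge\ 1+\sum_{w'}|F_{w,w'}|\qquad\text{(layers }1,\dots,L), \tag{8}$$

$$\mu_w+\sigma d_w\ \ge\ \exp(\gamma^2\sigma u_w)\qquad\text{(layer }L). \tag{9}$$

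In terms of $x$, the left side of (8) is $x_{w,-\sigma}+\sum_{w'}|F_{w,w'}|\,x_{w',\,\sigma\operatorname{sgn}F_{w,w'}}$. All coefficients are therefore nonnegative.

Divide (8) by its right side. The system becomes $(Ax)_f\ge e^{h_f(\zeta)}$ for rows $f\in E$, with column set $V$. Here $h_f=\gamma^2\sigma u_w$ for the *output rows* (9), and $h_f=0$ for the other rows. The matrix $A$ does not depend on $\zeta$, and its nonzero entries lie in $[\gamma^2/4,1]$. Also $|V|=2m(L+1)$ and $|E|\le5m(L+1)$.

Define $\varphi_v(\zeta)=1+\gamma^3(\sigma\zeta_z-\tau)$ for $v=((0,z),\sigma)$, and $\varphi_v=1$ for all other columns.

**Lemma 3.** *For large $L$ there are vectors $x(\zeta)\ge0$ and $y(\zeta)\ge0$ such that:*

*(a) $(Ax)_f\ge e^{h_f}$ for all $f$ and $\zeta$, and $P:=\mathbb E\sum_vx_v\ge|V|$;*

*(b) $(A^{\top}y)_v\le\varphi_v$ for all $v$ and $\zeta$;*

*(c) $y_f>0$ only if $0\le h_f\le1$;*

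*(d) $\mathbb E\sum_fy_fe^{h_f}\ge Pe^{g}$, where $g=(1-\tau)\gamma^3/(2L)$.*

*Proof:* For $x$, take $d_w=u_w$ in layer 0 and $d_w=\gamma^2u_w$ in the other layers. Then $d_w=\sum_{w'}F_{w,w'}d_{w'}$ in layers $1,\dots,L$. Take $\mu_w=\max\{1,|d_w|\}$ below layer $L$, and $\mu_w=e^{|d_w|}-|d_w|$ in layer $L$.

In every layer $\mu_w\ge\max\{1,|d_w|\}$. This gives $x\ge0$, (7), (8) and $P\ge|V|$. Constraint (9) follows from $e^{|t|}-|t|\ge e^t-t$. This proves (a).

By (6), $\mathbb E\mu_w\le1+L^{-\omega(1)}$ below layer $L$, and $\mathbb E\mu_w=1+O(\gamma^4)$ in layer $L$. Hence

$$P\le2m\big(L+1+o(\gamma^3)\big). \tag{10}$$

For $y$, define $\lambda_w=\gamma u_w\mathbf 1[|\gamma u_w|\le1/10]$ in layers $1,\dots,L$. Give multiplier $|\lambda_w|$ to constraint (8) for $(w,\operatorname{sgn}\lambda_w)$. In layer $L$, give the same multiplier to constraint (9) for $(w,\operatorname{sgn}\lambda_w)$.

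The weighted left sides sum to $\sum_w(\nu_w\mu_w+r_wd_w)$. The coefficients satisfy $0\le\nu_w\le1/4$ and $|r_w|\le1/4$, since $(1+\sqrt2)/10<1/4$. Written layer by layer,

$$r_0=F_1^{\top}\lambda_1,\qquad r_\ell=G_{\ell+1}^{\top}\lambda_{\ell+1}-\lambda_\ell\quad(1\le\ell<L),\qquad r_L=0.$$

Without the truncation in $\lambda$, these vectors would be $\bar r_0=\gamma^3\zeta$ and $\bar r_\ell=0$ for $\ell\ge1$. Put $\xi_w=|r_w-\bar r_w|$. Truncation occurs only when $|u_w|>(\ln L)/10$, so (6) gives $\mathbb E\xi_w=L^{-\omega(1)}$ uniformly in $w$.

Let $\chi_w=\gamma^3\tau$ in layer 0 and $\chi_w=0$ elsewhere. Give constraint (7) the multiplier $1-\nu_w-\xi_w-\chi_w$. This is at least $1/2-2\gamma^3$, which is nonnegative for large $L$. Let $y$ be twice these multipliers, rescaled to the normalized rows. The total coefficient of $x_{w,\sigma}$ is then

$$1-\xi_w-\chi_w+\sigma r_w\ \le\ 1-\chi_w+\sigma\bar r_w\ =\ \varphi_{(w,\sigma)},$$

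which proves (b). An output row with a positive multiplier has $h_f=\gamma^2|u_w|\le\gamma/10$, which proves (c).

Finally, summing the weighted right sides gives

$$\frac12\sum_fy_fe^{h_f}=\sum_w(1-\xi_w-\chi_w)+\sum_{w\text{ in layer }L}|\lambda_w|\big(e^{\gamma^2|u_w|}-1\big).$$

By (6), each term of the last sum has expectation at least $\gamma^3\,\mathbb E\big[u_w^2\mathbf 1[|\gamma u_w|\le1/10]\big]=(1-o(1))\gamma^3$. Thus

$$\mathbb E\sum_fy_fe^{h_f}\ \ge\ 2m\big(L+1+(1-\tau-o(1))\gamma^3\big).$$

Comparing with (10) proves (d). ■

### B. Market Construction

Let $T=\lfloor(\log_2n)/(3L)\rfloor$. The assumption $B\le n^{1/7}$ gives $T\ge1$ for large $n$. Draw independent $\zeta^1,\dots,\zeta^T$.

From now on, $f\in E^T$ and $v\in V^T$ are tuples. Define $A_{f,v}$, $x_v$, $y_f$ and $\varphi_v$ as products over the $T$ coordinates, with coordinate $t$ using $\zeta^t$. Define $h_f=\sum_th_{f_t}(\zeta^t)$. Lemma 3 and independence give

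$$(Ax)_f\ge e^{h_f},\qquad(A^{\top}y)_v\le\varphi_v,\qquad\mathbb E\sum_vx_v=P^T,\qquad\mathbb E\sum_fy_fe^{h_f}\ge P^Te^{gT}. \tag{11}$$

In addition, $y_f>0$ only if $0\le h_f\le T$. Set

$$s=\frac{\sqrt m}{2\gamma^2},\qquad\kappa=\big\lceil2Tm(4e/\gamma^2)^T\big\rceil,\qquad D=3\kappa.$$

For large $n$ we have $\max\{2B,16\ln n\}\le s\le m$. In the following market, $c_{\min}=c_{\max}=1$ and all $q_{i,j}=1$.

**Tasks.** There is a task $(f,k,j)$ for each $f\in E^T$, $k\in\{-1,0,\dots,T\}$ and $j\in\mathbb Z_D$. Its demand is $n_fm/2-sk$, where $n_f$ counts the coordinates of $f$ that are output rows. Tasks with nonpositive demand are discarded.

**Secret workers.** There is one worker for each bit $\zeta^t_z$. She bids on $(f,k,j)$ exactly when $f_t$ is the output row of some wire $(L,z')$ and sign $\sigma$ with $\sigma W_{z',z}\zeta^t_z=-1$.

Summing $(1-\sigma W_{z',z}\zeta_z^t)/2$ over $z$ and over these coordinates $t$ shows that exactly $n_fm/2-sh_f$ secret workers bid on the task. If all of them are hired, its *residual demand* is

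$$s(h_f-k). \tag{12}$$

In particular, no task with positive residual demand was discarded.

**Ordinary workers.** There is a worker $(v,i)$ of *type* $v$ for each $v\in V^T$ and $i\in\mathbb Z_D$. Let $C_{f,k,v}=\lceil\kappa e^{-k}A_{f,v}\rceil$, which is at most $D$. She bids on $(f,k,j)$ exactly when $(i+j)\bmod D<C_{f,k,v}$. These bids do not depend on the secret bits.

Each task $(f,k,j)$ receives exactly $C_{f,k,v}$ bids of type $v$. Each worker of type $v$ bids on $(f,k,j)$ for exactly $C_{f,k,v}$ values of $j$. By the choice of $\kappa$,

$$2Tm\ \le\ \kappa e^{-k}A_{f,v}\ \le\ C_{f,k,v}\ \le\ 2\kappa e^{-k}A_{f,v}\qquad\text{whenever }A_{f,v}>0. \tag{13}$$

There are $D|V|^T+Tm$ workers and at most $D(T+2)|E|^T$ tasks. For large $L$, both numbers are at most $2^{3LT}\le n$. Flipping one secret bit changes one worker's bid.

**Lemma 4.** *The benchmark $R_B$ is finite for all values of the secret bits, and $\mathbb E\,R_B\le13sP^T$.*

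*Proof:* Fix the bits. Hire all secret workers, and hire each ordinary worker of type $v$ independently with probability $\min\{1,2sx_v/\kappa\}$. Consider a task $(f,k,j)$.

- If $h_f-k\le-1/2$, then by (12) the secret workers alone exceed the demand by at least $s/2\ge B$.
- If some type with $A_{f,v}>0$ is hired with probability 1, then by (13) it supplies at least $2Tm$ workers. This is at least the demand plus $B$.
- Otherwise, by (11), the number of hired ordinary workers on the task has mean at least $2se^{h_f-k}\ge s$. By the Chernoff bound, it is at least $se^{h_f-k}\ge s(h_f-k)+s$, except with probability $e^{-s/8}\le n^{-2}$.

All tasks therefore have margin $B$ with probability at least $1-1/n$. By Markov's inequality, at most $12s\sum_vx_v$ ordinary workers are hired with probability at least $1/2$. Some team has both properties, so $R_B\le Tm+12s\sum_vx_v$. Take expectations and use $Tm\le P^T$. ■

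### C. Proof of Theorem 6

Run the mechanism on this market. Given the secret bits, let $X_v$ be the expected number of winners of type $v$.

*Feasibility.* Let $y_f>0$ and put $k=\lfloor h_f\rfloor-1$. By (12), every task $(f,k,j)$ needs at least $s$ ordinary winners. It gets them with probability at least $1/2$. Averaging over $j$ gives $\sum_vC_{f,k,v}X_v/D\ge s/2$. By (13),

$$(AX)_f\ \ge\ \tfrac34se^k\ \ge\ \tfrac1{10}se^{h_f}.$$

Multiply by $y_f$, sum over $f$, and take expectations. Using (11), we obtain

$$\sum_v\mathbb E[\varphi_vX_v]\ \ge\ \tfrac1{10}sP^Te^{gT}. \tag{14}$$

*Privacy.* Fix $v$. The function $\varphi_v$ is a product of at most $T$ factors of the form $1+\gamma^3(\sigma\zeta^t_z-\tau)$. These factors are nonnegative, have mean at most 1, and depend on distinct bits.

Choose one factor and condition on all other bits. Let $X^+$ and $X^-$ be the values of $X_v$ when $\zeta^t_z=\sigma$ and when $\zeta^t_z=-\sigma$. Apply marginal privacy to each of the $D$ workers of type $v$ separately and add the inequalities. This gives $X^+\le e^\epsilon X^-+D/n$.

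Since $(1+\tau)/(1-\tau)=e^\epsilon$, the conditional mean of the chosen factor times $X_v$ is

$$\frac{X^++X^-}2+\frac{\gamma^3(1-\tau)}2\big(X^+-e^\epsilon X^-\big)\ \le\ \frac{X^++X^-}2+\frac Dn .$$

Removing the factors one at a time yields

$$\mathbb E[\varphi_vX_v]\le\mathbb E X_v+TD/n\le\mathbb EX_v+1, \tag{15}$$

where we used $TD\le D|V|^T\le n$.

*Payment.* Every winner is paid at least 1. The guarantee and Lemma 4 therefore give $\sum_v\mathbb EX_v\le13\alpha sP^T$. Combining this with (14), (15) and $|V|\le P$,

$$\tfrac1{10}se^{gT}\le13\alpha s+1.$$

Hence $\alpha\ge e^{gT}/140$ for large $n$. Since $T\ge(\log_2n)/(6L)$, we have $gT\ge(1-\tau)\ln n/(12L^2\ln^3L)$. ■

**Corollary 1.** *Fix $\epsilon\in(0,1]$. Let $\Lambda(n)$ be the infimum of those $\Lambda$ for which some individually rational, $\epsilon$-marginally private mechanism has a $(\Lambda,\Lambda)$-guarantee at size $n$. Then*

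$$\Omega\Big(\frac{(\ln n)^{1/3}}{\ln\ln n}\Big)\ \le\ \ln\Lambda(n)\ \le\ O\big((\ln n)^{2/3}(\ln\ln n)^{1/3}\big).$$

*With $\epsilon$-joint privacy in place of marginal privacy, $\Lambda(n)=\Omega(n^{1/4})$.*

*Proof:* For the upper bound, take $r=\lceil(\ln n/\ln\ln n)^{1/3}\rceil$ in Theorems 2, 3 and 5. For the lower bound, suppose $\ln B\le(\ln n)^{1/3}/\ln\ln n$. Then $L^2\ln^3L=O((\ln n)^{2/3}\ln\ln n)$, and Theorem 6 gives $\ln\alpha=\Omega((\ln n)^{1/3}/\ln\ln n)$. The last claim follows from Theorem 1. ■

## VIII. Conclusion

Against the individual curious worker of [1], an efficient auction can hide both bundles and prices with a subpolynomial margin and payment ratio, while remaining truthful for single-minded workers. No mechanism makes both quantities polylogarithmic, and pure privacy against full collusion makes one of them polynomial.

Two questions remain open. The first is the correct exponent between $1/3$ and $2/3$. The second concerns small demands: our hard markets contain tasks that need on the order of $B^2$ workers or more, so polylogarithmic guarantees may still be possible when every task needs only a few. Our constants are also far too large for markets of the size simulated in [1].
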